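# INTERMEDIATE CONVERGENCE RATES OF RECEDING HORIZON CONTROL FOR CONSTRAINED LINEAR-QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Anitescu proved that receding horizon control converges exponentially in the horizon length $N$ for constrained linear-quadratic problems whose active sets are uniformly regular and controllable. We study the rates that are possible without these active-set conditions. Our problems are time invariant, with rational data, positive definite weights, and bounded polyhedral constraints under which any state can be steered to any other in a fixed number of steps. The error is the worst case over all initial states and all references in the unit ball. We construct such problems with error $\exp(-\Theta(N/\log N))$, with error $\exp(-\Theta(N^\alpha))$ for any rational $0<\alpha<1$, and with error $\exp(-\Theta((\log N)^\gamma))$ for any rational $\gamma\ge1$. Each problem, including its dimension, depends on the rate but not on $N$. The rate is attained by every lag $L\le N/2$, and no controller with the same lookahead improves on it. These examples come from a general correspondence: up to linear rescaling and a factor of $s$, the distances over which optimal trajectories can stay $2^{-s}$ apart are the running times of terminating finite-automaton rewriting systems on words of length $s$.

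**Key words.** constrained optimal control, receding horizon control, sensitivity analysis, lower bounds

**AMS subject classifications.** 49N10, 49K40, 93B45, 68Q45

## 1. Introduction.

Receding horizon control (RHC) replaces a long optimal control problem by a sequence of short ones. It optimizes over the next $N$ steps, applies the first $L$ controls, and repeats. A basic question is how large $N$ must be for the result to approximate the full solution to a given accuracy.

For constrained linear-quadratic problems, Xu and Anitescu [15] proved that the error is exponentially small in $N$ for a suitable lag $L$. They assume uniform rank and controllability conditions on the active sets. Exponential decay of sensitivity has since been proved for nonlinear problems under related regularity conditions [11, 13, 14]. Lin et al. [9] convert perturbation bounds into guarantees for lag one, and they give an inventory example in which the exponential perturbation bound fails. The lower bounds of [7, 8] apply to arbitrary controllers and are exponential in the lookahead. Slow decay is also known for weakly controllable infinite-dimensional systems [3].

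A fixed polyhedral problem has only finitely many active sets at each step. One might therefore expect its worst-case error to be either exponentially or polynomially small, so that an extension of [15] would only have to separate these two cases. In this work we show that this expectation is false. We consider the time-invariant version of the problem in [15]:

$$\min\ J=\sum_{k=1}^T\ell(u_k,x_k;d_k),\qquad \ell(u,x;d)=\tfrac12u^TRu+\tfrac12(x-d)^TQ(x-d),\tag{1.1a}$$

$$\text{s.t.}\quad x_k=Ax_{k-1}+Bu_k,\qquad Px_k+Su_k\ge q,\qquad 1\le k\le T.\tag{1.1b}$$

Here $x_0$ is given, and the reference $d_k$ is an arbitrary sequence in the unit ball.

Our main result, Theorem 3.5, starts from a terminating rule for rewriting words that a finite automaton can check. Let $\tau(s)$ be the length of its longest run on words of length at most $s$. We construct one set of problem data for which the horizon needed for accuracy $2^{-s}$ is $s\tau(s)$, up to linear rescaling. This holds both for RHC and for the best controller. Conversely, under Assumption 2.1, the distance over which sensitivity persists is always equivalent to such a running time. We are not aware of an earlier finite-dimensional polyhedral problem whose worst-case rate is proved to lie strictly between exponential and polynomial.

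We use several known ideas. Encoding words as digits of a state is standard in simulations by piecewise affine systems [6], and Löfberg [10] has shown that stability of linear model predictive control is undecidable. Piecewise affine maps can be represented by convex programs through differences of convex functions [4]. Our bound for RHC is a turnpike argument in the manner of [2]. The form of the main theorem is modeled on the description of Dehn functions by Sapir, Birget, and Rips [12].

The main difficulty here is the upper bound. References range over a convex set, so most of them encode no word at all, and they could create long-range sensitivity of their own. We exclude this with nested gates and an exchange argument.

Section 2 relates the RHC error to a sensitivity length and proves the converse statement. Section 3 gives the construction, and Section 4 derives explicit rates. Two routine proofs are in the Appendix.

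## 2. Coupling length of a constrained problem.

We write $\|\cdot\|$ for the maximum norm and $a^+=\max(a,0)$ for scalars. References satisfy $\|d_k\|\le1$. A *plant* consists of the data $A,B,Q,R,P,S,q$ and a nonempty polytope $X$ of states. Its set of steps is

$$\mathcal G=\{(x_-,u,x):\ x_-\in X,\ x=Ax_-+Bu,\ Px+Su\ge q\}.$$

A *path* is a sequence of consecutive steps, and we write $\zeta_k=(u_k,x_k)$.

**Assumption 2.1.**

*(a) The data and $X$ are rational, and $Q,R$ are positive definite.*

*(b) $\mathcal G$ is bounded, and $x\in X$ for every $(x_-,u,x)\in\mathcal G$.*

*(c) For some $t\ge1$, every point of $X$ is joined to every point of $X$ by a path of exactly $t$ steps.*

We call such a plant *regular*. The production cost model of [15] is regular after rescaling. Positive constants $C,c$ depend only on the plant and may change from line to line. For nondecreasing functions on the positive integers, $f\preceq g$ means that $f(s)\le Cg(Cs)+Cs$ for some integer $C$. We write $f\simeq g$ if $f\preceq g\preceq f$.

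A *controller with lookahead $N$* knows the plant, $x_0$, and $T$. It produces a path $\tilde\zeta$ in which $\tilde\zeta_k$ depends only on the $d_j$ with $j\le k+N$. Its *error* is the supremum of $\|\tilde\zeta_k-\zeta_k^*\|$ over $k$, $T$, $x_0\in X$, and all references, where $\zeta^*$ solves (1.1). Let $e(N)$ be the infimum of the errors of these controllers.

For $1\le L\le N$, RHC solves (1.1) at times $n=0,L,2L,\dots$ on the steps $n+1,\dots,\min(n+N,T)$, and applies the first $L$ of them. Let $E(N,L)$ be its error. Define

$$H(s)=\min\{N\ge0:e(N)\le2^{-s}\},$$

$$H_{\rm rh}(s)=\min\{M\ge0:E(N,L)\le2^{-s}\text{ whenever }N-L\ge M\}.$$

Taking $L=1$ shows that $H\le H_{\rm rh}$.

**Definition 2.2.** *An* arc *is a path of least cost among paths with the same length, endpoints, and reference. The* coupling length *$\Gamma(s)$ is the supremum of those $n$ for which two arcs of $n$ steps, with a common reference, satisfy $\|x_k-x_k'\|>2^{-s}$ for all $0\le k\le n$. It is zero if there is no such $n$.*

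Segments of arcs and of solutions of (1.1) are arcs. Thus two arcs with a common reference come within $2^{-s}$ of each other at one of any $\Gamma(s)+2$ consecutive times. Uniform exponential decay of the influence of both endpoints gives $\Gamma(s)=O(s)$.

### 2.1. Receding horizon error.

In the rest of this section, the plant is regular.

**Lemma 2.3.** *Let $n\ge t$, let $x_0,\bar x_n\in X$, and let $(\bar x_{k-1},u_k,x_k)\in\mathcal G$ for $1\le k\le n$. Put $\Xi=\sum_{k=0}^n\|x_k-\bar x_k\|_1$. Then some path $\hat\zeta$ from $x_0$ to $\bar x_n$ satisfies $\sum_k\|\hat\zeta_k-\zeta_k\|\le C\Xi$.*

*Proof.* See Appendix A.1. ∎

It follows that the least cost of joining two states in $n\ge t$ steps is $C$-Lipschitz in those states. The optimal value of (1.1) is also $C$-Lipschitz in $x_0$, for every $T$. For the latter claim, extend the solution by $t$ steps, apply the lemma with the new initial state, and discard the extension.

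Let $\mu$ be half the smallest eigenvalue of $\operatorname{diag}(Q,R)$. If $\zeta$ minimizes $J$ over a convex set containing $\zeta'$, then

$$J(\zeta')\ge J(\zeta)+\mu\sum_k\|\zeta_k'-\zeta_k\|^2.\tag{2.1}$$

**Lemma 2.4.** *Two arcs of $n\ge t$ steps with a common reference satisfy*

$$\sum_{k=1}^n\|\zeta_k-\zeta_k'\|^2\le C\big(\|x_0-x_0'\|+\|x_n-x_n'\|\big).$$

*For two solutions of (1.1), of any common length and reference, the same holds without the last term. In particular, $\Gamma(s)\le C4^s$.*

*Proof.* The midpoint of the two paths costs at most their average cost minus $\frac\mu4\sum_k\|\zeta_k-\zeta_k'\|^2$. By the Lipschitz properties above, it costs at least their average cost minus a constant times the distances between the prescribed endpoints. This proves both inequalities. Arcs as in Definition 2.2 with $n\ge t$ therefore satisfy $n4^{-s}\le C$. ∎

**Proposition 2.5.** *If $N-L\ge\Gamma(3s)+t$, then $E(N,L)\le C2^{-s/2}$. Hence $H_{\rm rh}\preceq\Gamma$.*

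*Proof.* Let $W_k(x)$ be the optimal cost of steps $k+1,\dots,T$ from $x$. Let $\tilde\zeta$ be the RHC path, and put

$$r_k=\ell(\tilde\zeta_k;d_k)+W_k(\tilde x_k)-W_{k-1}(\tilde x_{k-1}).$$

We claim that $r_k\le C2^{-3s}$. If the plan in force at step $k$ reaches $T$, then $r_k=0$. Otherwise it reaches at least $k+\Gamma(3s)+t$. The rest of this plan and the optimal continuation from $\tilde x_{k-1}$ to time $T$ are both arcs. Their states are therefore within $2^{-3s}$ at some time $m\ge k-1+t$.

Their costs on steps $k,\dots,m$ differ by at most $C2^{-3s}$, and so do their values of $W_m$. Following the plan until $m$ and then continuing optimally thus costs at most $W_{k-1}(\tilde x_{k-1})+C2^{-3s}$. This proves the claim.

Fix $j$, and let $i=\max(0,j-\Gamma(s)-2)$. Let $\xi$ be the optimal continuation from $\tilde x_i$. The path that follows RHC from $i$ to $j$ and then continues optimally has excess cost $r_{i+1}+\dots+r_j$. By (2.1) and Lemma 2.4,

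$$\|\tilde\zeta_j-\xi_j\|^2\le C(\Gamma(s)+2)2^{-3s}\le C2^{-s}.$$

If $i=0$, then $\xi=\zeta^*$. Otherwise the states of $\xi$ and $\zeta^*$ are within $2^{-s}$ at some time in $[i,j-1]$. Applying Lemma 2.4 from that time gives $\|\xi_j-\zeta_j^*\|^2\le C2^{-s}$. ∎

The proof also covers the longer final window used in [15].

### 2.2. Possible coupling lengths.

**Definition 2.6.** *An* automatic relation *over a finite alphabet $\Delta$ is a regular language $\mathcal L$ of nonempty words over $\Delta\times\Delta$. A word of $\mathcal L$ is a* move *from its first track to its second. A* run *is a sequence of moves, each starting where the preceding one ends. The relation is* terminating *if it has no infinite run. Its* running time *$\tau(s)$ is the largest number of moves in a run on words of length at most $s$.*

Runs may start at any word. For a terminating relation, $\tau(s)<|\Delta|^s$.

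**Proposition 2.7.** *For every regular plant, $\Gamma\simeq\tau$ for some terminating automatic relation.*

*Proof.* We encode pairs of approximate solutions of the optimality conditions.

*Optimality conditions.* By Lemma 2.3, there is an integer $K$ such that every arc of $n\ge t$ steps minimizes $J+K\Xi$ over $\mathcal G^n$, with $x_0,\bar x_n$ fixed at its endpoints. We have $K\Xi=\max_{\|\lambda_k\|\le K}\sum_k\lambda_k^T(x_k-\bar x_k)$. By the minimax theorem, there are multipliers $\|\lambda_k\|\le K$ such that the $k$th step of the arc minimizes

$$\ell(u,x;d_k)+\lambda_k^Tx-\lambda_{k-1}^Tx_-\quad\text{over }\mathcal G.\tag{2.2}$$

Write $\nu=(x,\lambda,x',\lambda')$. Let $\mathcal K$ be the set of pairs $(\nu_{k-1},\nu_k)$, with multipliers bounded by $K$, whose unprimed and primed parts both satisfy (2.2) for some controls and a common $\|d_k\|\le1$.

Condition (2.2) says that the step lies in a face of $\mathcal G$ and that the negative gradient lies in the normal cone of that face. Hence $\mathcal K$ is a finite union of rational polytopes.

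*The relation.* Fix a large integer $r$, and let $\varepsilon=2^{-rs}$. A *node of size $s$* is a vector $\nu$ with entries in $\varepsilon\mathbb Z$ such that $\|\nu\|<2^r$ and $\|x-x'\|>2^{-s-1}$. A move is a pair of nodes of size $s$ within distance $\varepsilon$ of $\mathcal K$.

Write the entries of $\nu/\varepsilon$ with a sign and $2rs$ binary digits. The conditions for a move form a fixed Boolean combination of integer linear inequalities in these entries and the numbers $1$, $2^{(r-1)s}$, $2^{rs}$. A finite automaton reading the digits in parallel can check any such combination [1].

Cut the digit strings into $2r$ pieces of length $s$, and stack the pieces as tracks. A finite automaton can still perform the check, by guessing its states at the cuts. It can supply the three extra numbers itself, since each has its only nonzero digit at the start of a piece. Thus the moves form an automatic relation in which nodes of size $s$ are words of length $s$.

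*Comparison.* Rounding the states and multipliers of two arcs from Definition 2.2 gives a run if $n\ge t$. Hence $\Gamma(s)\le\tau(s)+t$.

Conversely, suppose there is a run of $n=\Gamma(s+2)+t$ moves on nodes of size $s$. Choose a point of $\mathcal K$ within $\varepsilon$ of each move. The unprimed parts give a reference and steps $(\bar x_{k-1},u_k,x_k)$ satisfying (2.2). The states and multipliers of consecutive steps disagree by at most $2\varepsilon$.

Let $\hat\zeta$ be the arc from $\bar x_0$ to $x_n$ for this reference. Apply quadratic growth to each problem (2.2) and sum over $k$. The multiplier terms cancel up to $Cn\varepsilon$, so

$$J(\hat\zeta)\ge J(\zeta)+\mu\sum_k\|\hat\zeta_k-\zeta_k\|^2-Cn\varepsilon.$$

Lemma 2.3 gives $J(\hat\zeta)\le J(\zeta)+Cn\varepsilon$. These constants do not depend on $r$, and $n\le C4^s$. For large $r$, the states of $\hat\zeta$ are therefore within $2^{-s-3}$ of the $x$-entries of the nodes.

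The same holds for the primed parts. We obtain two arcs that stay more than $2^{-s-2}$ apart for $n>\Gamma(s+2)$ steps, a contradiction. Thus $\tau(s)\le\Gamma(s+2)+t$. ∎

## 3. Plants with a prescribed convergence rate.

Fix a terminating automatic relation $\mathcal L$ with running time $\tau$. Adding an isolated move does not change the equivalence class of $s\tau(s)$, so we assume $\mathcal L\ne\emptyset$. We also replace $\mathcal L$ by $\mathcal L(\square,\square)^*$, where $\square$ is a new letter. This preserves $\tau$ and ensures that $\tau(s)$ is attained on words of length exactly $s$.

In the plant we construct, one coordinate of the reference spells a word. Two banks of registers check that the word describes a run, and they set the capacity of a store. A stock of size $2^{-\Theta(s)}$ can be carried without penalty for as long as a run on words of length $s$ continues.

### 3.1. A switched system that checks runs.

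Let $\Sigma=(\Delta\times\Delta)\cup\{\diamond,\#_1,\#_2\}$. Identify $\Delta$ with $\{1,\dots,D-1\}$, so that distinct words over $\Delta$ have distinct values in base $D$.

For $i=1,2$, take a deterministic automaton for the language

$$\mathcal L\diamond\#_{3-i}\,\mathcal L\,\diamond.$$

Delete the states that lie on no accepting path. Each remaining state is either *early* or *late*, according to whether it occurs before or after $\#_{3-i}$ is read.

Bank $i$ is a vector $v^i$ with one triple $(m_\omega,g_\omega,h_\omega)$ for each state $\omega$. We define its update $F_\sigma^i$ for $\sigma\in\Sigma$.

The letter $\#_i$ *resets* the bank. That is, $F^i_{\#_i}$ is the constant vector with $m_\omega=1$ at the initial state and all other entries zero. For $\sigma\ne\#_i$, the map $F^i_\sigma$ is linear. The new triple at $\omega'$ is the sum, over transitions $\omega\to\omega'$ labeled $\sigma$, of

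$$\begin{cases}\theta\,(m_\omega,\ Dg_\omega+\sigma''m_\omega,\ h_\omega)&\text{if }\sigma=(\sigma',\sigma'')\text{ and }\omega\text{ is early},\\ \theta\,(m_\omega,\ g_\omega,\ Dh_\omega+\sigma'm_\omega)&\text{if }\sigma=(\sigma',\sigma'')\text{ and }\omega\text{ is late},\\ \theta\,(m_\omega,\ g_\omega,\ h_\omega)&\text{otherwise}.\end{cases}$$

Choose a rational $\theta\in(0,1)$ so small that the entries of each of these nonnegative matrices sum to at most $1/8$. Then

$$\|F^i_\sigma(v^i)\|_1\le\|v^i\|/8\qquad(\sigma\ne\#_i).\tag{3.1}$$

Let $v=(v^1,v^2)\in[0,1]^p$ and $F_\sigma=(F^1_\sigma,F^2_\sigma)$. Each $F_\sigma$ maps this cube into itself. Define

$$z_i^\pm(v)=\sum_\omega m_\omega\pm\sum_{\omega\text{ final}}(g_\omega-h_\omega),\qquad z(v)=\Big(\min_{i,\pm}z_i^\pm(v)\Big)^+,$$

where the sums are over bank $i$. The *capacity* $z$ is $p$-Lipschitz.

Suppose bank $i$ has read $n$ letters since its last reset. Call this word *valid* if it is a proper prefix of an accepted word, or if it equals $b\diamond\#_{3-i}\,b'\diamond$, where the moves $b,b'$ form a run.

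At most one triple in the bank is nonzero, and its first entry is $\theta^n$. At a final state, its other two entries are $\theta^n$ times the values of the second track of $b$ and the first track of $b'$. Unequal values differ by at least one. Therefore

$$\min_\pm z_i^\pm=\theta^n\ \text{ if the word is valid},\qquad\min_\pm z_i^\pm\le0\ \text{ otherwise}.\tag{3.2}$$

**Lemma 3.1.** *Let $v_0\in[0,1]^p$, and let $v_k=F_{\sigma_k}(v_{k-1})$ for arbitrary letters $\sigma_k$. Then $z(v_k)\le2^{-s}$ for some $1\le k\le s(\tau(s)+3)$.*

*Proof.* Suppose not, and write $\tau=\tau(s)$. By (3.1), any $s$ consecutive letters include both $\#_1$ and $\#_2$. Thus both banks have been reset by time $s$, and at least $\tau+2$ reset letters follow. Let $k_0<\dots<k_{\tau+1}$ be the times of the first $\tau+2$ of them.

If the letter at $k_{j+1}$ is $\#_i$, then by (3.2) bank $3-i$ has read a valid word ending in $\#_i$. Hence the letter at $k_j$ is $\#_{3-i}$, and the letters between them are $b_j\diamond$ for a move $b_j$ of length less than $s$.

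Applying (3.2) at time $k_{j+2}-1$ shows that $b_j,b_{j+1}$ form a run. Thus $b_0,\dots,b_\tau$ is a run of $\tau+1$ moves, a contradiction. ∎

### 3.2. The linear-quadratic problem.

The state is $x=(a,v,y)\in X=[-1,1]\times[0,1]^p\times[0,1]$. Here $a$ reads the letter and $y$ is the stock. We write the reference as $d=(d^a,d^v,d^y)$.

Let $\eta=1/(25|\Sigma|)$. Choose rational centers $a_\sigma\in[-\frac12,\frac12]$ at mutual distances at least $25\eta$. For $j=1,2,3$, define the *gates*

$$\chi^j_\sigma(a)=\min\big\{1,\ (15-4j-|a-a_\sigma|/\eta)^+\big\},\qquad\chi^j=\sum_\sigma\chi^j_\sigma.$$

Gates of different letters have disjoint supports. As $a$ moves away from a center, gate 3 closes between distances $2\eta$ and $3\eta$, gate 2 between $6\eta$ and $7\eta$, and gate 1 between $10\eta$ and $11\eta$. For a coordinate $l$ of bank $i$, set

$$\Phi_l(v,a)=\sum_\sigma\min\{F_\sigma(v)_l,\ \chi^i_\sigma(a)\}\in[0,1].$$

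Let $G(a)=G_0+\eta^{-1}\sum_\beta|a-\beta|$, where $\beta$ ranges over the breakpoints of all gates. Choose the integer $G_0$ so that $G+2\le2G_0$ on $[-1,1]$. We use the following positive functions $\varphi(x_-,x)$ on $X\times X$, with weights $R_\varphi$. The integer $K_v$ is chosen below.

| Term | $\varphi$ | $R_\varphi$ | Range of $R_\varphi\varphi$ |
|---|---|---|---|
| register $l$ of bank $i$ | $\lvert v_l-\Phi_l(v_-,a)\rvert+\chi^i(a)-\Phi_l(v_-,a)+G(a)$ | $K_v/G_0$ | $[K_v,2K_v]$ |
| gate | $(y-\chi^3(a))^++G(a)$ | $4/G_0$ | at least $4$ |
| capacity $(i,\pm)$ | $(y-z_i^\pm(v))^++1$ | $4$ | at least $4$ |
| disposal | $(y_--y)^++1$ | $1$ | $[1,2]$ |

Each $\varphi$ is convex and piecewise affine, with rational coefficients. This is clear for the last two rows. For a register term, put

$$Y=\chi^i-\Phi_l=\sum_\sigma\big(\chi^i_\sigma-F_\sigma(v_-)_l\big)^+.$$

Then $\varphi-G=\max\{v_l-\chi^i+2Y,\ \chi^i-v_l\}$. This is a finite maximum of functions that are affine in $(v_-,v)$ apart from a summand $\sum_\sigma\pm\chi^i_\sigma(a)$. The slope of that summand jumps by at most $1/\eta$ at each breakpoint, so adding $G$ makes it convex. The same argument applies to the gate term.

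The control is $u=(u',u'',(w_\varphi)_\varphi)$. The dynamics and constraints are

$$x_k=x_{k-1}+u_k'-u_k'',\qquad x_k=u_k'\in X,\qquad\varphi(u_k'',x_k)\le w_{\varphi,k}\le\bar w,\tag{3.3}$$

where the integer $\bar w$ bounds all the functions $\varphi$ on $X\times X$. The constraints are finitely many linear inequalities of the form (1.1b), and they force $u_k''=x_{k-1}$. Take

$$Q=\operatorname{diag}(K_a,1,\dots,1),\qquad R=\operatorname{diag}(I,I,(R_\varphi)_\varphi).$$

This plant is regular with $t=1$. Minimization gives $w_{\varphi,k}=\varphi(x_{k-1},x_k)$. We may therefore identify paths with arbitrary sequences in $X$, with stage cost

$$\tfrac12(x_k-d_k)^TQ(x_k-d_k)+\tfrac12\|x_k\|_2^2+\tfrac12\|x_{k-1}\|_2^2+\tfrac12\sum_\varphi R_\varphi\,\varphi(x_{k-1},x_k)^2.\tag{3.4}$$

Call a time *free* if its state is not prescribed. The free times are $1,\dots,n-1$ for an arc and $1,\dots,T$ for a solution of (1.1).

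**Lemma 3.2.** *The integers $K_v,K_a$ can be chosen so that, at every free time of every arc or solution of (1.1),*

$$|a_k-d_k^a|\le\eta,\qquad v_k=\Phi(v_{k-1},a_k),\qquad y_k\le\min\{z(v_k),\chi^3(a_k)\}.$$

*Proof.* We show that any violation allows a descent in a single coordinate.

Suppose $v_{k,l}\ne\Phi_l(v_{k-1},a_k)$, and move $v_{k,l}$ toward this value. The cost of its register term at step $k$ decreases at rate at least $K_v$. At most one letter has a nonzero gate at $a_{k+1}$, so $\Phi(v_k,a_{k+1})$ changes at rate at most $1/8$ in the 1-norm. The register costs at step $k+1$, if present, therefore increase at rate at most $2K_v\cdot2/8=K_v/2$. All other terms change at a rate bounded independently of $K_v$ and $K_a$. For large $K_v$ this is a descent.

With $K_v$ fixed, all terms except $\frac12K_a(a_k-d_k^a)^2$ have a Lipschitz constant in $a_k$ that is independent of $K_a$. Choose $K_a$ so that $K_a\eta$ exceeds this constant. If $|a_k-d^a_k|>\eta$, moving $a_k$ toward $d^a_k\in[-1,1]$ is a descent.

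Finally, if $y_k$ exceeds the stated bound, lower it. A gate or capacity cost decreases at rate at least 4. The tracking cost increases at rate at most 1, and the disposal cost at step $k$ at rate at most 2. No other term increases. ∎

### 3.3. Matching bounds.

**Proposition 3.3.** *The plant satisfies $\Gamma\preceq s\tau(s)$.*

*Proof.* Let $x,x'$ be arcs of $n$ steps with a common reference, and put $\delta=2^{-s}$. At each free time, $a_k$ and $a_k'$ lie in $I_k=[d_k^a-\eta,d_k^a+\eta]$.

Let $\sigma_k$ be a letter whose center is nearest to $d_k^a$, and let $\rho_k=|d_k^a-a_{\sigma_k}|/\eta$. Define the *level* $j_k$ to be 3 if $\rho_k\le5$, to be 2 if $5<\rho_k\le9$, and to be 1 otherwise. On $I_k$, the gates of all other letters vanish, and

$$\chi^j_{\sigma_k}=1\quad\text{for }j<j_k,\qquad\chi^j_{\sigma_k}=0\quad\text{for }j>j_k.\tag{3.5}$$

Call a free time $k$ a *cut* if

$$\|\Phi(v_{k-1},a)-\Phi(v_{k-1}',a)\|\le\delta\ \text{ for all }a\in I_k,\qquad|y_k-y_k'|\le(p+1)\delta.$$

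*Step 1: any $s(\tau(s)+5)$ consecutive free times contain a cut.* Put

$$\delta_k^i=\|F^i_{\sigma_k}(v^i_{k-1})-F^i_{\sigma_k}(v'^{\,i}_{k-1})\|.$$

We use two facts.

(i) Any $s$ consecutive free times include one with $\delta^i_k\le\delta$. Indeed, $\delta_k^i=0$ if $\sigma_k=\#_i$. If this letter does not occur, use $0\le v_k^i\le F^i_{\sigma_k}(v^i_{k-1})$ and (3.1). At the last of the $s$ times, both vectors defining $\delta_k^i$ have entries in $[0,\delta]$.

(ii) If $\delta_k^i\le\delta$ and $j_k\ne i$, then $\|v_k^i-v_k'^{\,i}\|\le\delta$, and hence $\delta_{k+1}^i\le\delta$. This holds because, by (3.5), gate $i$ has the same value on both arcs.

Suppose a window of the stated length has no cut. If $\delta_k^1\le\delta$ and $j_k=1$, then gates 2 and 3 vanish on $I_k$. In particular $y_k=y_k'=0$, and $k$ is a cut. By (i), (ii), and induction, we therefore have $\delta_k^1\le\delta$ and $j_k\ne1$ after the first $s$ times of the window.

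At any such later time, $\delta_k^2\le\delta$ and $j_k=2$ would also give a cut, since gate 3 then vanishes. Apply (i) and (ii) to bank 2. After the first $2s$ times, we obtain $\delta_k^1,\delta_k^2\le\delta$ and $j_k=3$.

On the remaining $s(\tau(s)+3)$ times, both arcs obey $v_k=F_{\sigma_k}(v_{k-1})$, and $\|v_k-v_k'\|\le\delta$. Lemma 3.1 gives a time with $z(v_k)\le\delta$, and hence $z(v_k')\le(p+1)\delta$. By Lemma 3.2 this time is a cut, a contradiction.

*Step 2: exchange between two cuts.* If $n>2s(\tau(s)+5)$, there are cuts $k<k'$. Exchange the states of the two arcs at times $k,\dots,k'-1$. This gives two paths with the original endpoints.

In the sum of their costs, only the register and disposal terms at steps $k$ and $k'$ change. A register term depends on the preceding state only through $\Phi$. A disposal term depends on the new state only through $y$. By the definition of a cut, the total cost changes by at most $C\delta$.

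Applying (2.1) to both arcs gives $\|x_k-x_k'\|^2\le C2^{-s}$. Consequently $\Gamma(s')\le2s(\tau(s)+5)$ for $s=2s'+C$. ∎

**Proposition 3.4.** *If $N\ge0$ and $N+2\le(\tau(s)-1)(s+2)$, then*

$$e(N)\ge\frac\varepsilon4,\qquad\text{where }\ \varepsilon=\min\Big\{\theta^{2s+3},\ \frac1{6(N+2)}\Big\}.$$

*Hence $s\tau(s)\preceq H$.*

*Proof.* Take a run $b_1,\dots,b_{\tau(s)}$ on words of length $s$. Form the word

$$\sigma_1\sigma_2\cdots=\#_1b_1\diamond\#_2b_2\diamond\#_1b_3\diamond\cdots,$$

which has $\tau(s)(s+2)$ letters. Let $k_0=s+3$, $T=k_0+N+1$, and $x_0=0$.

We compare two references. Both have $d^a_k=a_{\sigma_k}$, $d_k^v=0$, and $d^y_{k_0}=\frac12$. In the first, all other $d_k^y$ are zero. The second differs only in having $d_T^y=-\frac12$.

For either reference, Lemma 3.2 gives $\chi^3(a_k)=1$ and $v_k=F_{\sigma_k}(v_{k-1})$ at the solution. From time $k_0$ on, both banks have been reset and have since read valid words of length at most $2s+3$. By (3.2), $z_i^\pm(v_k)\ge\varepsilon$ for $k_0\le k\le T$.

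Freeze $a$ and $v$ at their optimal values. Let $J_0(y)$ be the cost of $y$ minus the cost of $y\equiv0$. By (3.4),

$$J_0(y)\ge\sum_{k=1}^T\big(y_k^2-d_k^yy_k+(y_{k-1}-y_k)^+\big).\tag{3.6}$$

For the second reference, the disposal terms sum to at least $(y_{k_0}-y_T)^+$. Thus $J_0(y)\ge\sum_ky_k^2$, and the solution has $y\equiv0$.

For the first reference, try $y_k=\varepsilon$ for $k\ge k_0$ and $y_k=0$ otherwise. The gate, capacity, and disposal terms have the same values as at $y\equiv0$. Hence

$$J_0(y)\le-\tfrac\varepsilon2+\tfrac32(N+2)\varepsilon^2\le-\tfrac\varepsilon4.$$

Since (3.6) gives $J_0(y)\ge-y_{k_0}/2$ for every $y$, the solution has $y_{k_0}\ge\varepsilon/2$.

The references agree through time $k_0+N$. A controller with lookahead $N$ therefore chooses the same $y_{k_0}$ for both, and its error is at least $\varepsilon/4$.

If $\tau(s)\ge2$, take $N=(\tau(s)-1)(s+2)-2$. Since $\tau(s)<|\Delta|^s$, we obtain $e(N)>2^{-Cs}$. Hence $H(Cs)\ge s\tau(s)-s$. This inequality is trivial when $\tau(s)\le1$. ∎

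**Theorem 3.5.**

*(a) Every regular plant satisfies $H\le H_{\rm rh}\preceq\Gamma$, and $\Gamma$ is equivalent to the running time of a terminating automatic relation.*

*(b) For every terminating automatic relation with running time $\tau$, there is a regular plant with*

$$H\simeq H_{\rm rh}\simeq\Gamma\simeq s\tau(s).$$

*The plant has $A=I$, diagonal $Q$ and $R$, a box $X$, and $t=1$.*

*Proof.* Part (a) is Propositions 2.5 and 2.7. Together with Propositions 3.3 and 3.4, it gives $s\tau(s)\preceq H\le H_{\rm rh}\preceq\Gamma\preceq s\tau(s)$. ∎

The description is exact for rapidly growing functions. If $f$ is nondecreasing, $f(s)\ge s$, and $sf(s)\preceq f$, then $f$ is equivalent to the coupling length of a regular plant if and only if it is equivalent to a running time.

The references in Proposition 3.4 have Euclidean norm less than one. Part (b) therefore also holds with a Euclidean unit bound on the references, the type of bound used in [15].

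## 4. Explicit rates.

Consider words that contain one marker, and let a move shift the marker one place to the right. Then $\tau(s)=s-1$. Theorem 3.5 gives a plant that needs a horizon of order $s^2$ for accuracy $2^{-s}$.

For a second example, let a word mark any set of positions. To *thin* a nonempty set is to remove its first, third, fifth, and subsequent odd-numbered marks. Thinning is an automatic relation with $\tau(s)=\lfloor\log_2s\rfloor+1$.

The next lemma supplies many more running times.

**Lemma 4.1.** *Let $\kappa(s)$ be $s^r$ or $(\log_2 2s)^r$, with $r$ a positive integer. Let $f$ be a nondecreasing function with nonnegative integer values. Suppose that a deterministic one-tape Turing machine computes $f(s)$ from $s$, both in binary, in $O(\kappa(s))$ steps and $O(s)$ space. Then some terminating automatic relation has $f\le\tau\le f+O(\kappa)$.*

*Proof.* See Appendix A.2. ∎

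**Corollary 4.2.** *Let $\psi(N)$ be one of*

$$N/\log N,\qquad N^\alpha\ \ (0<\alpha<1,\ \alpha\in\mathbb Q),\qquad(\log N)^\gamma\ \ (\gamma\ge1,\ \gamma\in\mathbb Q).$$

*There is a regular plant such that, for all large $N$ and all $1\le L\le N/2$,*

$$\exp(-C\psi(N))\le e(N)\le E(N,L)\le\exp(-c\psi(N)).$$

*Proof.* For the first rate, use thinning. For the second, apply Lemma 4.1 with $f(s)=\lfloor s^{1/\alpha-1}\rfloor$ and $\kappa$ a power of the logarithm. For the third, take $f(s)=2^{\lfloor s^{1/\gamma}\rfloor}$ and $\kappa$ a power of $s$. In both applications, $\kappa=O(f)$.

Theorem 3.5 gives $H\simeq H_{\rm rh}\simeq\Psi$, where $\Psi(s)$ is respectively $s\log s$, $s^{1/\alpha}$, or $2^{s^{1/\gamma}}$. Each of these is superlinear, and constant factors can be absorbed into its argument. Thus, for large $s$,

$$\Psi(cs)\le H(s)\le H_{\rm rh}(s)\le\Psi(Cs).$$

The inverse of $\Psi$ is within constant factors of $\psi$, and $\psi(N/2)\ge c\psi(N)$. Inverting these inequalities proves the outer bounds. The middle inequality holds because RHC is a controller with lookahead at most $N$. ∎

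## 5. Conclusions.

The exponential rate in [15] does not follow from time invariance, strong convexity, polyhedral constraints, and one-step controllability within the constraints, even taken together. Nor can it be replaced by an alternative between exponential and polynomial convergence. For the plants constructed here, the slower rate is forced by the limited lookahead. No change of lag, terminal cost, or algorithm removes it.

Our results have three limitations. The converse in Theorem 3.5(a) describes $\Gamma$, which for a general plant only bounds the required horizon from above. The two parts of the theorem differ by a factor of $s$. Finally, the dimension of our plants depends on the rate, and their weights are chosen for the given bound on the references. We do not determine which rates occur in small dimension, or for a single plant under every reference bound.

## Appendix A. Proofs of results in Sections 2 and 4.

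### A.1. Proof of Lemma 2.3.

Hoffman's theorem [5] states that the distance from a point to the solution set of a feasible linear system is at most a constant times the violation of the system at that point. The constant depends only on the coefficient matrix.

Choose $0=n_0<\dots<n_m=n$ with gaps in $[t,2t)$. Put $p_0=x_0$ and $p_j=\bar x_{n_j}$ for $j\ge1$. The requirement that steps $n_{j-1}+1,\dots,n_j$ form a path from $p_{j-1}$ to $p_j$ is a linear system. It is feasible, because Assumption 2.1 gives paths of every length at least $t$ between any two states.

Its matrix depends only on $n_j-n_{j-1}$, which takes finitely many values. The given steps violate it only through the mismatches $x_k-\bar x_k$ with $n_{j-1}\le k\le n_j$. Apply Hoffman's theorem to each piece, concatenate the resulting paths, and sum the bounds. ∎

### A.2. Proof of Lemma 4.1.

A word of length $s$ holds a binary counter, a verifier, and a clock on separate tracks. We pack a fixed number of digits or tape cells into each letter, so that the counter and the Turing machine fit.

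The *verifier* starts with all $s$ positions marked and a blank tape. It repeatedly writes down the parity of the number of marks and thins them. After $\lfloor\log_2s\rfloor+1$ steps it has written $s$ in binary. It then runs the Turing machine, one step at a time.

The *clock* has a leading digit in $\{0,\dots,C_0\}$, followed by $r$ tracks of marks. To reduce the digit is to subtract one. To reduce a track is to erase one mark if $\kappa=s^r$, and to thin it otherwise. A *tick* reduces the last nonzero component and refills all later components.

The vector of the numbers of remaining reductions decreases lexicographically at every tick. From the full state it takes every possible value. Hence at most $O(\kappa(s))$ consecutive ticks are possible from any state. For large $C_0$, the full clock outlasts the verifier.

Every move requires a positive counter and decreases it by one. In addition, it does one of the following:

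1. It advances the verifier and ticks the clock.
2. If the verifier has halted with output at least the counter, it restarts the verifier and refills the clock.

A finite automaton reading the old and new words in parallel can check each of these operations. The relation is therefore automatic.

Starting with counter $f(s)$, a fresh verifier, and a full clock gives a run of $f(s)$ moves. Conversely, a run from an arbitrary word has at most $O(\kappa(s))$ moves before it ends or restarts for the second time. At the second restart, the verifier has run from its correct initial state. The counter is then at most $f(s)$, so at most $f(s)$ moves remain. Since $f$ and $\kappa$ are nondecreasing, the bound also covers shorter words. ∎
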